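\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\EMD}{\mathbb{EMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\jk}{{\star}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{The expected Earth Mover's Distance \\ from a shuffled deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourn and Willenbring found a recursion for the expected Earth Mover's Distance (EMD) between two uniformly random probability distributions on $\{1,\dots,n\}$. We give a short, self-contained proof. The expected EMD equals the expected absolute difference between the numbers of red and black cards that precede the joker in a shuffled deck, and the three terms of the recursion correspond to the three possibilities for the last card. The same deck also yields the closed form of Frohmader and Volkmer.
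\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For a positive integer $n$, write $[n]=\{1,\dots,n\}$ and let $\mcP_n\subset\bbR^n$ be the simplex of probability distributions on $[n]$. Given $\mu\in\mcP_p$ and $\nu\in\mcP_q$, let $\mcJ_{\mu\nu}$ consist of the non-negative $p$ by $q$ matrices with row sums $\mu$ and column sums $\nu$. The \emph{Earth Mover's Distance}, or $1$-Wasserstein distance, between $\mu$ and $\nu$ is
\[
   \EMD(\mu,\nu)=\inf_{J\in\mcJ_{\mu\nu}}\ \sum_{i,j}|i-j|\,J_{ij}.
\]
Equivalently, it is the infimum of $\E|X-Y|$ over pairs of random variables $X$ and $Y$ with distributions $\mu$ and $\nu$.

We give each simplex its normalized Lebesgue measure, and call the product measure on $\mcP_p\times\mcP_q$ \emph{uniform}. For positive integers $p$ and $q$ put
\begin{equation}\label{eqn:M}
   \mcM_{p,q}=\frac{(p-1)\mcM_{p-1,q}+(q-1)\mcM_{p,q-1}+|p-q|}{p+q-1},
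\end{equation}
where $\mcM_{0,q}=\mcM_{p,0}=0$, and abbreviate $\mcM_{n,n}$ to $\mcM_n$. Our purpose is to give a simple proof of the following result, whose case $p=q$ is the main theorem of \cite{BW}.

\begin{thm}[Bourn--Willenbring]\label{thm:main}
For all positive integers $p$ and $q$, the mean of $\EMD$ with respect to the uniform measure on $\mcP_p\times\mcP_q$ equals $\mcM_{p,q}$. In particular, its mean on $\mcP_n\times\mcP_n$ equals $\mcM_n$.
\end{thm}

The proof in \cite{BW} replaces distributions by compositions of an integer $s$, finds a recursion for a bivariate generating function, differentiates it, and extracts asymptotics as $s\to\infty$. Erickson \cite{E21} extended that method to any number of distributions. A second proof for $p=q$ is contained in the work of Frohmader and Volkmer \cite[Sections 4 and 6]{FV}. They evaluate the mean by iterated integration, solve \eqref{eqn:M} separately by binomial summation, and reach the following value both times.

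\begin{thm}[Frohmader--Volkmer]\label{thm:closed}
For every positive integer $n$,
\[
   \mcM_n=\frac{2^{2n-3}\,(n-1)\,(n-1)!^2}{(2n-1)!}.
\]
\end{thm}

The mean has also been computed as a limit from a formula for the Wiener index of a lattice \cite[Remark 4.4]{BE}, and expressed as the integral of a polynomial by means of beta distributions \cite[Theorem 4.2]{E25}. To deduce Theorem \ref{thm:main} from either calculation, one must still match its answer with \eqref{eqn:M}.

We instead read \eqref{eqn:M} as an average over three cases, with probabilities proportional to $p-1$, $q-1$ and $1$. No generating function or limit is needed, and no integral or binomial sum has to be evaluated. The argument uses two classical facts, each proved in a few lines in Section \ref{sec:prelim}, and is completed in Section \ref{subsec:main}. Theorem \ref{thm:closed} plays no part in it and is derived afterwards. Section \ref{sec:relation} describes the earlier ideas closest to the proof.

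\section{Non-technical preliminaries}\label{sec:example}

The \emph{$(p,q)$-deck} has $p+q-1$ distinct cards: $p-1$ red cards, $q-1$ black cards, and one joker. To \emph{shuffle} it is to put the cards in a uniformly random order. The \emph{score} of an order is
\[
   \bigl|\,\#\{\text{red cards before the joker}\}-\#\{\text{black cards before the joker}\}\,\bigr|.
\]
The rest of this section is an illustration.

Take $\mu=(0.5,0.5)$ and $\nu=(0.2,0.5,0.3)$. These list the lengths of the pieces into which $[0,1]$ is cut by a red point at $0.5$, and by black points at $0.2$ and $0.7$, respectively. Recording the overlap of the $i$-th red piece with the $j$-th black piece gives
\[
   J=\begin{bmatrix}0.2&0.3&0\\0&0.2&0.3\end{bmatrix},
\]
which has cost $0.6$ and is optimal. Now place a joker $\jk$ at a uniformly random point of $[0,1]$, and read the four points from left to right:
\[
\begin{array}{c|cccc}
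 \text{order} & \jk BRB & B\jk RB & BR\jk B & BRB\jk\\ \hline
 \text{probability} & 0.2 & 0.3 & 0.2 & 0.3\\
 \text{score} & 0&1&0&1
\end{array}
\]
The probabilities are the non-zero entries $J_{ij}$ and the scores are the distances $|i-j|$, so the mean score is the EMD. When the colored points are random as well, all orders become equally likely, and we are looking at a shuffled $(2,3)$-deck.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Random points in the simplex}

The following way to sample from $\mcP_n$ is standard (see \cite{P}).

\begin{prop}\label{prop:cuts}
Cut $[0,1]$ at $n-1$ independent uniform points. The vector of lengths of the $n$ pieces, listed from left to right, is uniform on $\mcP_n$.
\end{prop}

\begin{proof}
The sorted points have constant density $(n-1)!$ on $\{0\le t_1\le\dots\le t_{n-1}\le1\}$. The map $t\mapsto(t_1,t_2-t_1,\dots,1-t_{n-1})$ is an affine bijection from this set onto $\mcP_n$, so it preserves normalized volume. (For $n=1$ there is nothing to prove.)
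\end{proof}

\subsection{Moving earth in order}

It is also classical that on a line the cheapest way to move earth preserves its order (see \cite{V}). We include the usual proof.

\begin{prop}\label{prop:order}
Let $f:[0,1]\to[p]$ and $g:[0,1]\to[q]$ be weakly increasing, and let $u$ be uniform on $[0,1]$. If $f(u)$ and $g(u)$ have distributions $\mu$ and $\nu$, then
\[
   \EMD(\mu,\nu)=\E\,|f(u)-g(u)|.
\]
\end{prop}

\begin{proof}
For any $X$ and $Y$ with distributions $\mu$ and $\nu$,
\[
   \E|X-Y|=\sum_{k\ge1}\E\bigl|\one_{X\le k}-\one_{Y\le k}\bigr|
   \ \ge\ \sum_{k\ge1}\bigl|\bbP(X\le k)-\bbP(Y\le k)\bigr|,
\]
and the right side depends only on $\mu$ and $\nu$. The sets $\{f\le k\}$ and $\{g\le k\}$ are initial segments of $[0,1]$, so one contains the other. Hence for $X=f(u)$ and $Y=g(u)$ no difference $\one_{X\le k}-\one_{Y\le k}$ takes both signs, and the lower bound is attained.
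\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

\begin{proof}
Let $S_{p,q}$ be the mean score of the shuffled $(p,q)$-deck, and set $S_{0,q}=S_{p,0}=0$. We show first that $S_{p,q}$ is the mean of $\EMD$, and then that it satisfies \eqref{eqn:M}.

Choose $p+q-1$ independent uniform points in $[0,1]$: $p-1$ red points, $q-1$ black points, and a joker $u$. They are almost surely distinct, and by symmetry their order from left to right is a shuffle of the $(p,q)$-deck. Let $\mu$ list the lengths of the pieces cut out by the red points, and $\nu$ those cut out by the black points. These vectors are independent, so $(\mu,\nu)$ is uniform on $\mcP_p\times\mcP_q$ by Proposition \ref{prop:cuts}. Put
\[
   f(t)=1+\#\{\text{red points}<t\},\qquad g(t)=1+\#\{\text{black points}<t\},
\]
so that the score is $|f(u)-g(u)|$. Hold the colored points fixed. Then $f$ and $g$ are weakly increasing, $f=i$ on an interval of length $\mu_i$, and $g=j$ on an interval of length $\nu_j$. By Proposition \ref{prop:order}, the average of the score over $u$ is $\EMD(\mu,\nu)$. Averaging over the colored points as well gives
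\[
   S_{p,q}=\E\bigl[\EMD(\mu,\nu)\bigr].
\]

Now look at the last card of the shuffled deck. It is equally likely to be any of the $p+q-1$ cards, and whichever it is, the others are in uniformly random order.
\begin{itemize}
\item If it is one of the $p-1$ red cards, then it follows the joker, so discarding it does not change the score. What remains is a shuffled $(p-1,q)$-deck, with mean score $S_{p-1,q}$.
\item If it is one of the $q-1$ black cards, the mean score is likewise $S_{p,q-1}$.
\item If it is the joker, the score is $|(p-1)-(q-1)|=|p-q|$.
\end{itemize}
Therefore
\[
   S_{p,q}=\frac{(p-1)S_{p-1,q}+(q-1)S_{p,q-1}+|p-q|}{p+q-1},
\]
and $S_{p,q}=\mcM_{p,q}$ by induction on $p+q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closed}}

\begin{proof}
Let $T_n$ be the probability that the shuffled $(n,n)$-deck has score zero, and write $m=n-1$. Identifying cards of the same color leaves $(2m+1)!/m!^2$ equally likely patterns. The number with score zero is $\sum_{i=0}^m\binom{2i}{i}\binom{2m-2i}{m-i}$, which is $4^m$, as one sees by squaring $\sum_i\binom{2i}{i}x^i=(1-4x)^{-1/2}$. Thus
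\begin{equation}\label{eqn:T}
   T_n=\frac{4^{n-1}(n-1)!^2}{(2n-1)!},\qquad T_{n+1}=\frac{2n}{2n+1}\,T_n .
\end{equation}

Mark one black card of the $(n,n+1)$-deck and shuffle. Let $\xi$ be $1$ if the marked card precedes the joker and $0$ otherwise. Among the cards before the joker, let $D$ be the number of unmarked black cards minus the number of red cards. With $\sgn(0)=0$, the score is
\begin{equation}\label{eqn:step}
   |D+\xi|=|D|+\xi\sgn(D)+\xi\,\one_{D=0}.
\end{equation}
The unmarked cards form a shuffled $(n,n)$-deck, so $\E|D|=\mcM_n$ and $\bbP(D=0)=T_n$. Exchanging the red cards with the unmarked black cards sends $(D,\xi)$ to $(-D,\xi)$, so the second term on the right has mean $0$. Reversing the deck sends $(D,\xi)$ to $(-D,1-\xi)$, so the third has mean $T_n/2$. Hence $\mcM_{n,n+1}=\mcM_n+T_n/2$. Since $\mcM_{p,q}$ is symmetric in $p$ and $q$, Equation \eqref{eqn:M} gives
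\[
   \mcM_{n+1}=\frac{2n}{2n+1}\Bigl(\mcM_n+\frac{T_n}{2}\Bigr).
\]
By \eqref{eqn:T} this says that $\mcM_{n+1}/T_{n+1}=\mcM_n/T_n+1/2$. As $\mcM_1=0$, we obtain $\mcM_n=(n-1)T_n/2$, which is the stated formula.
\end{proof}

\section{Relation to order statistics and lattice paths}\label{sec:relation}

The work closest to the first half of Section \ref{subsec:main} is \cite{E25}. The functions $f$ and $g$ appear there in the proof of Proposition 3.6, where the EMD is written as an integral over $[0,1]$. That integral is then converted to cumulative sums, whose distributions are computed. We keep the variable of integration and treat it as one more random point, a device familiar from Bayes's billiard table argument.

Encoding red and black points on a line as a lattice path is standard in the study of random matchings, where the matching cost is an area under the path; see \cite{DS}, \cite{CES} and \cite{ZSO}. In that language our deck is a path with a marked vertex, and the score is the distance of that vertex from the axis. Theorem \ref{thm:closed} then becomes the known formula for the mean absolute area of a random walk bridge (see \cite{H}), and \eqref{eqn:step} is a form of the discrete Tanaka formula. The total score over all patterns of the $(p,q)$-deck is the integer $N_{p,q}(1)$ of \cite{BW}. Grouping the patterns by the numbers of red and black cards before the joker gives the double sum in \cite[Equation (28)]{FV}.

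The contribution of this note is the observation that, once the EMD is written as a mean score, removing the last card proves the Bourn--Willenbring recursion directly.

\end{document}
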